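# How Much Revenue Can Monotone Prices Capture? Competitive Ratios for Multi-Product Price Experimentation

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller of one product can learn the optimal price while moving it in only one direction, provided that revenue is smooth and strongly concave. With several interacting products, a move that looks profitable now may rule out a much better move later. We ask what fraction of the optimal revenue gain a monotone algorithm can still guarantee, as a function of the number of products $d$ and the condition number $\kappa$.

For deterministic algorithms the answer is $\Theta(\kappa^{-1/3})$, uniformly over all $d\ge 2$. Randomization improves this exponentially, to $\Theta((\log\kappa)^{-(d-1)})$ for each fixed $d$. The improvement disappears once $d$ exceeds a constant multiple of $\log\kappa$, where the answer is again $\Theta(\kappa^{-1/3})$. One method attains all three bounds: ascent along the positive part of the gradient, with equal or random step sizes. Its guarantees hold under noisy bandit feedback with an additive loss of $\tilde O(\sqrt T)$. The matching impossibility results hold even with exact gradients.

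## 1 Introduction

Customers judge a price by comparing it with what others have paid. This motivates learning algorithms whose decisions move in only one direction over time [2]. Salem, Gupta and Kamble [1] showed that for one product the requirement is almost free. If revenue is smooth and strongly concave, their lagged gradient descent has regret $O(1)$ without noise and $\tilde O(\sqrt T)$ with noise. It uses smoothness to take steps that never pass the optimum.

With several products, the sign of a partial derivative no longer indicates on which side of its optimal value a price lies. A seller may therefore overshoot and find out only later. The authors of [1] ask whether their regret rates extend to this setting. Our results imply that they do not when revenue is badly conditioned, since regret is then linear. But linear regret does not distinguish a seller who loses one percent of the attainable gain from one who loses nearly all of it. We therefore ask:

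> *What fraction of the optimal revenue gain can be guaranteed when no price change may be undone?*

A seller who knew the revenue function could post the optimal prices at once. A seller who could reverse her decisions could learn them. The fraction thus measures the cost of facing both restrictions together.

A rough calculation suggests the answer. Two products look alike, but they consume a hidden budget of size $\epsilon$ at rates $1$ and $\epsilon$. Exceeding the budget carries a quadratic penalty of curvature $\kappa$. An algorithm that spends the budget on the wrong product gains about $\epsilon$ instead of $1$, and pushing into the penalty adds about $1/(\kappa\epsilon^2)$. The two terms balance at $\epsilon=\kappa^{-1/3}$.

We prove that no revenue function is worse than this, in any dimension. Our algorithm, RATCHET ASCENT, allows overshooting. The key estimate is that after $k$ steps, the value lost to overshooting is at most $O(\sqrt k)$ times the gain already secured. We then show that random step sizes do much better when there are few products, and we determine by how much. Table 1 summarizes the results.

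| Products | Algorithms | Best fraction | Idea |
|---|---|---|---|
| $d=1$ | deterministic | $1$, by [1] | Never overshoot |
| $d\ge2$ | deterministic | $\Theta(\kappa^{-1/3})$ | Equal step sizes |
| fixed $d\ge 2$ | randomized | $\Theta((\log\kappa)^{-(d-1)})$ | Random step sizes |
| $2\le d\le 24\log\kappa$ | randomized | $(\Theta(d)/\log\kappa)^{d-1}$ | Random step sizes |
| $d\ge\max\{2,24\log\kappa\}$ | randomized | $\Theta(\kappa^{-1/3})$ | Equal step sizes |

*Table 1: The largest fraction of the optimal gain that a monotone algorithm can guarantee. Constants depend on $d$ in the third row and are absolute elsewhere.*

Section 2 reviews related work, and Section 3 gives the model and the main theorem. Sections 4 and 5 treat deterministic and randomized algorithms, assuming access to approximate gradients. Section 6 obtains these gradients from noisy monotone observations. Section 7 lists open questions.

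## 2 Related Work

**Learning with monotone decisions.** The closest work is [1], from which we take the model and the idea of estimating gradients from increasing, slightly separated prices. Its revised version [3] obtains $\tilde O(\sqrt T)$ regret in several dimensions for separable objectives, with feedback on each component. Chen [4] and Jia, Li and Ravi [5] show that the optimal regret is $\tilde\Theta(T^{3/4})$ for unimodal Lipschitz functions of one variable, and [6] treats parametric demand. Chen also proves linear regret without unimodality, using functions that agree until it is too late to turn back. Our hard instances use the same principle. To our knowledge, the best approximation ratio for non-separable concave revenue has not been studied.

**First-order methods.** A single projected gradient step from the lowest corner of a box is monotone. By [7, Theorem 2.1], a suitable step captures a fraction $4\kappa/(\kappa+1)^2$ of the optimal gain. This bound, of order $1/\kappa$, is the best general guarantee we can extract from earlier work. Longer runs are monotone under sign conditions on the cross derivatives [8], which we do not assume. The continuous greedy method [9] also only increases its coordinates, but it relies on submodularity. Part of our Lemma 2 adapts a standard argument for firmly nonexpansive iterations: step lengths decrease, and their decrements can be summed with linear weights (see [10]).

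**Competitive analysis.** We use approximate regret as in Kakade, Kalai and Ligett [11]. Our hidden budgets resemble knapsacks of unknown capacity [12], although here the consumption rates are also hidden. Drawing step sizes on a logarithmic scale is a form of the classify-and-randomly-select technique [13].

## 3 Problem Formulation and Preliminaries

**Problem Formulation.** A point $x\in\mathcal P=[0,1]^d$ records how far each price has moved in its permitted direction. The unknown revenue $\mathrm{rev}$ is continuously differentiable, $\alpha$-strongly concave and $\beta$-smooth. That is,
$$\tfrac\alpha2\|y-x\|^2\le \mathrm{rev}(x)+\langle\nabla \mathrm{rev}(x),y-x\rangle-\mathrm{rev}(y)\le\tfrac\beta2\|y-x\|^2\qquad(x,y\in\mathcal P).$$
As in [1], its maximizer $x^*$ lies in the interior of $\mathcal P$. Let $\kappa=\beta/\alpha$. Define the *gain* $F=\mathrm{rev}-\mathrm{rev}(0)$, and let $F^*=F(x^*)$.

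An algorithm knows $d,\alpha,\beta$ and the horizon $T$. In period $t$ it posts $x_t\in\mathcal P$ and observes $\mathrm{rev}(x_t)+\varepsilon_t$. The noise variables are independent, have mean zero, and have supports of diameter at most $1$. Zero noise is allowed. The algorithm is *monotone* if $x_1\le x_2\le\dots\le x_T$ coordinatewise, whatever it observes.

**Definition 1** (competitive ratio). The *$\rho$-regret* of an algorithm is $\rho TF^*-\mathbb E\sum_{t\le T}F(x_t)$. Let $\rho(d,\kappa)$ be the supremum of those $\rho$ for which, whenever $\beta/\alpha=\kappa$, some monotone algorithm has worst-case $\rho$-regret at most $o(T)$. Define $\rho_{\det}(d,\kappa)$ in the same way for deterministic algorithms.

If $\mathrm{rev}(0)\ge0$, a guaranteed fraction of the gain is also a guaranteed fraction of revenue. Logarithms are natural, and we do not optimize constants.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $d\ge2$ and $\kappa>1$:*

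1. *$\frac1{36}\kappa^{-1/3}\le\rho_{\det}(d,\kappa)\le500\,\kappa^{-1/3}$.*
2. *If $d\ge24\log\kappa$, then $\frac1{36}\kappa^{-1/3}\le\rho(d,\kappa)\le501\,\kappa^{-1/3}$.*
3. *If $d\le24\log\kappa$, then $\left(\frac{cd}{\log\kappa}\right)^{d-1}\le\rho(d,\kappa)\le\left(\frac{112\,d}{\log\kappa}\right)^{d-1}$.*

We assemble the proof at the end of Section 6.

**Preliminaries.** Maxima and minima of vectors are coordinatewise. We write $g^+=\max(g,0)$ and $g^-=\max(-g,0)$. When analyzing algorithms we divide revenue by $\beta$. Then $F$ is $1$-smooth, the noise has diameter at most $1/\beta$, and $\nabla F(x^*)=0$ gives
$$\tfrac1{2\kappa}\|x-x^*\|^2\le F^*-F(x)\le\tfrac12\|x-x^*\|^2,\qquad \tfrac1\kappa\|x-x^*\|\le\|\nabla F(x)\|\le\|x-x^*\|.\tag{1}$$
Hard instances may be built on any cube and at any scale, because translations, dilations and positive multiples preserve $\kappa$.

We need a standard form of the co-coercivity of gradients. A proof that applies on boxes is in Appendix A.

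**Lemma 1.** *Let $F$ be concave and $1$-smooth on a box containing $x$ and $y$. Put $p=y-x$ and $\Delta=\nabla F(x)-\nabla F(y)$. Then $\|p-\Delta\|^2+\|\Delta\|^2\le\|p\|^2$.*

## 4 The Deterministic Case

### 4.1 Equal Step Sizes

Algorithm 1 raises every coordinate whose estimated partial derivative is positive and leaves the others unchanged. The estimation errors may be chosen adversarially.

> **Algorithm 1: RATCHET ASCENT (approximate gradients)**
>
> **Input:** weights $w\in(0,1]^d$, number of steps $N$
>
> 1. Set $y_0=0$.
> 2. For $k=0,\dots,N-1$:
>    - obtain $g_k$ with $\|g_k-\nabla F(y_k)\|\le\zeta$;
>    - set $y_{k+1,i}=\min\{1,\ y_{k,i}+w_i^2g_{k,i}^+\}$ for each $i$.
> 3. Return $y_N$.

To first order, $\langle g_k^-,y_k\rangle$ is what the seller could earn by undoing the moves she now regrets. Part (b) of the next lemma bounds this quantity in terms of her gain. We state the lemma for unit weights on a general box, which will also cover unequal weights.

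**Lemma 2.** *Let $F$ be concave and $1$-smooth on $\mathcal B=\prod_i[0,b_i]$, with $F(0)=0$. Let $y_0=0$ and $y_{k+1}=\min(b,y_k+g_k^+)$, where $\|g_k-\nabla F(y_k)\|\le\zeta$. Put $V=F(y_N)+4N^3\zeta^2$. Then $V\ge0$, and for all $0\le k<N$ and $u\in\mathcal B$:*

*(a) $\|y_k\|\le\sqrt{8kV}$;*

*(b) $\langle g_k^-,y_k\rangle\le8\sqrt k\,V$;*

*(c) $F(u)\le2V+\|u\|\sqrt{8V/(k+1)}+\langle g_k^-,y_k-u\rangle$.*

**Proof of Lemma 2.** Let $p_k=y_{k+1}-y_k\ge0$. Then $\langle g_k^-,p_k\rangle=0$ and
$$g_k=p_k+q_k-g_k^-,$$
where $q_k\ge0$ vanishes on every coordinate with $y_{k+1,i}<b_i$. In particular, $\langle g_k,p_k\rangle\ge\|p_k\|^2$. Smoothness gives
$$F(y_{k+1})-F(y_k)\ge\tfrac12\|p_k\|^2-\zeta\|p_k\|\ge\tfrac14\|p_k\|^2-\zeta^2.\tag{2}$$
Hence $F(y_k)\le V$ for all $k\le N$.

Define $s_k=\|p_k\|+3\zeta(N-k)$ and $E=\sum_{k<N}s_k^2$. Summing (2), we get
$$E\le2\sum_{k<N}\|p_k\|^2+18N^3\zeta^2\le8F(y_N)+26N^3\zeta^2\le8V.$$
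Thus $V\ge0$. Cauchy–Schwarz gives $\|y_k\|\le\sqrt{kE}$, which proves (a).

For $k\le N-2$, let $\Delta_k=g_k-g_{k+1}$. We claim that $p_{k+1}\le(p_k-\Delta_k)^+$. If $y_{k+1,i}=b_i$, then $p_{k+1,i}=0$. Otherwise $p_{k,i}=g_{k,i}^+\ge g_{k,i}$, so $g_{k+1,i}\le p_{k,i}-\Delta_{k,i}$. The claim follows because $p_{k+1}\le g_{k+1}^+$.

The vector $\Delta_k$ is within $2\zeta$ of $\nabla F(y_k)-\nabla F(y_{k+1})$. Lemma 1 and the triangle inequality in $\mathbb R^{2d}$ therefore give
$$\sqrt{\|p_{k+1}\|^2+\|\Delta_k\|^2}\le\sqrt{\|p_k-\Delta_k\|^2+\|\Delta_k\|^2}\le\|p_k\|+3\zeta.$$
By the triangle inequality in $\mathbb R^2$, it follows that $s_{k+1}^2+\|\Delta_k\|^2\le s_k^2$. In particular, $(s_k)$ is nonincreasing. Consequently,
$$s_k^2\le\frac E{k+1},\qquad\sum_{j=0}^{N-2}(j+1)\|\Delta_j\|^2\le\sum_{j=0}^{N-2}(j+1)(s_j^2-s_{j+1}^2)\le E.\tag{3}$$

Since $\langle g_j^-,y_{j+1}\rangle=\langle g_j^-,y_j\rangle$, we can telescope:
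$$\langle g_k^-,y_k\rangle=\sum_{j<k}\langle g_{j+1}^--g_j^-,\,y_{j+1}\rangle\le\sum_{j<k}\|\Delta_j\|\sqrt{(j+1)E}\le\sqrt k\,E.$$
The last step uses Cauchy–Schwarz and (3). This proves (b).

Finally, concavity and smoothness at $y_k$ give
$$F(u)\le F(y_{k+1})+\langle g_k,u-y_{k+1}\rangle+\tfrac12\|p_k\|^2+\zeta\|u\|+\zeta\|y_{k+1}\|.$$
We have $\langle q_k,u-y_{k+1}\rangle\le0$ and $\langle p_k,y_{k+1}\rangle\ge\|p_k\|^2$. Therefore
$$F(u)\le V+s_k\|u\|+\langle g_k^-,y_k-u\rangle+\zeta\|y_{k+1}\|.$$
Since $s_j^2\ge12\zeta\|p_j\|$ for $j<N$, the last term is at most $E/12\le V$. Part (c) now follows from (3). ∎

**Theorem 2.** *With $w=\mathbf 1$ and $N=\lceil\kappa^{2/3}\rceil$, every run of Algorithm 1 satisfies*
$$F(y_N)\ge\frac{F^*}{36\,\kappa^{1/3}}-4N^3\zeta^2 .$$

**Proof of Theorem 2.** Apply Lemma 2(b) and (c) with $u=x^*$ and $k=N-1$. We have $\langle g_k^-,x^*\rangle\ge0$, and $\|x^*\|^2\le2\kappa F^*$ by (1). Hence
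$$F^*\le2V+4\sqrt{\kappa^{1/3}F^*V}+8\kappa^{1/3}V\le\tfrac12F^*+18\kappa^{1/3}V.$$
Rearranging proves the theorem. ∎

### 4.2 Hidden Budgets and a Matching Bound

Our hard instances have the form
$$F(x)=F_0(x)-\tfrac M2\big((\ell(x)-h)^+\big)^2.\tag{4}$$
Here $\ell$ is a hidden linear function with positive coefficients, and $\ell\le h$ at the lowest corner of the cube.

Fix a monotone algorithm, its random bits, and the noise sequence. Run the algorithm on $F_0$. Let $\Gamma$ be the increasing polygonal path that starts at the lowest corner and visits the posted points in order. The path $\Gamma$ does not depend on $\ell$.

**Lemma 3.** *Suppose that $F_0\le H$ and $\nabla H\le\mu\nabla\ell$ coordinatewise throughout the cube. Then every point $x_t$ posted in the run on $F$ satisfies*
$$F(x_t)\le\max\{H(z):z\in\Gamma,\ \ell(z)\le h\}+\frac{\mu^2}{2M}.$$

**Proof of Lemma 3.** The two runs post the same points up to and including the first period $t_0$ with $\ell(x_{t_0})>h$. The bound is immediate for $t<t_0$, and for all $t$ if there is no such period.

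Otherwise, let $z$ be the point with $\ell(z)=h$ on the segment of $\Gamma$ ending at $x_{t_0}$. For $t\ge t_0$, monotonicity gives $x_t\ge z$. With $s=\ell(x_t-z)\ge0$, we obtain
$$F(x_t)\le H(z)+\mu s-\tfrac M2s^2\le H(z)+\tfrac{\mu^2}{2M}.\qquad∎$$

The gradients of $F$ and $F_0$ also agree on $\{\ell\le h\}$. So the lemma, and both theorems that use it, remain valid if the algorithm observes exact gradients.

**Theorem 3.** *Let $d\ge2$. For every $T$ and every monotone algorithm, possibly randomized, there is an admissible $F$ such that*
$$\Pr\Big[\max_{t\le T}F(x_t)\le500\,\kappa^{-1/3}F^*\Big]\ge\max\Big\{\tfrac15,\ 1-e^{-d/72}\Big\}.$$
*Moreover, $F^*$ is bounded below by a positive number independent of $T$.*

**Proof of Theorem 3.** We may assume that $500\kappa^{-1/3}<1$, so that $\epsilon:=(3/\kappa)^{1/3}<1$. Write $\bar x=\frac1d\sum_ix_i$ and $|x|=\|x\|/\sqrt d$.

Partition the coordinates into pairs, with one triple if $d$ is odd. Form a set $S$ by choosing one element of each block, uniformly and independently. On $[0,1]^d$, use (4) with $h=\epsilon$, $M=\epsilon^{-3}$, and
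$$H(x)=\bar x-\tfrac12\Big(\sqrt{|x|^2+\epsilon^2}-\epsilon\Big),\qquad F_0=H-\tfrac12|x|^2,\qquad \ell(x)=\frac1d\Big(\sum_{i\in S}x_i+\epsilon\sum_{i\notin S}x_i\Big).$$
The square-root term ensures that moving only a few coordinates is unprofitable.

**Claim 1** (admissibility). *For every $S$, the function $F$ is admissible and $F^*\ge1/50$.*

The function is $\frac1d$-strongly concave. Its smoothness constant is at most $\frac1d(1+\frac1{2\epsilon}+\epsilon^{-3})\le\kappa/d$.

Let $\phi=1-|S|/d\ge\frac12$. The point equal to $0$ on $S$ and $\frac14$ elsewhere has $\ell\le\epsilon$. Its value is at least $\frac{7\phi}{32}-\frac{\sqrt\phi}8\ge\frac1{50}$.

It remains to show that the maximizer $x$ over the cube is interior. Put $\nu=M(\ell(x)-\epsilon)^+$. Let $v_i=1$ on $S$ and $v_i=\epsilon$ elsewhere. Then
$$d\,\partial_iF(x)=1-\frac{x_i}{2\sqrt{|x|^2+\epsilon^2}}-x_i-\nu v_i.$$
This is negative when $x_i=1$, so no coordinate equals $1$.

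By uniqueness and symmetry, $x$ is constant on $S$. If it vanished there, we would have $\nu=0$ and positive partial derivatives on $S$, a contradiction. So these coordinates are interior, and stationarity gives $\nu<1$. A zero coordinate outside $S$ would then have $d\,\partial_iF=1-\epsilon\nu>0$, again a contradiction. This proves Claim 1.

**Claim 2** (the budget is spent early). *For each fixed $\Gamma$, with probability at least $\max\{\frac15,1-e^{-d/72}\}$ over $S$, every $z\in\Gamma$ with $\ell(z)\le\epsilon$ has $H(z)\le6\epsilon$.*

Let $z$ be the first point of $\Gamma$ with $H(z)=6\epsilon$. If there is none, the claim is immediate. The inequalities $H(z)\le\bar z$ and $H(z)\le\bar z-|z|/2+\epsilon/2$ give $\bar z\ge6\epsilon$ and $|z|\le2\bar z$.

Let $X=\frac1d\sum_{i\in S}z_i$. Since $X\le\bar z$ and $\mathbb EX\ge\bar z/3$, we have $\Pr[X>\bar z/6]\ge\frac15$.

Also, $X$ is a sum of independent terms, one for each block. Their squared ranges add up to at most $|z|^2/d\le4\bar z^2/d$. Hoeffding's inequality gives $\Pr[X\le\bar z/6]\le e^{-d/72}$.

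When $X>\bar z/6$, we have $\ell(z)>\epsilon$. All points of $\Gamma$ with $\ell\le\epsilon$ then precede $z$. This proves Claim 2.

Since $\partial_iH\le1/d$, Lemma 3 applies with $\mu=1/\epsilon$. On the event of Claim 2,
$$F(x_t)\le6.5\,\epsilon\le325\,\epsilon F^*\le500\,\kappa^{-1/3}F^*\qquad\text{for all }t.$$
Averaging over the random bits and the noise shows that some fixed $S$ has the required probability. ∎

## 5 The Randomized Case

By Theorem 3, no algorithm can beat the order $\kappa^{-1/3}$ with probability close to one. In low dimension, however, it can do much better in expectation.

### 5.1 Random Step Sizes

Suppose the weights are roughly proportional to $x^*$. In the rescaled coordinates, the algorithm must then travel a fixed fraction of the distance to the optimum before it can overshoot. Smoothness lets us round up the very small coordinates of $x^*$. This leaves only $O(\log(\kappa d))$ scales for each of the $d-1$ ratios between coordinates, and we guess them.

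**Theorem 4.** *Let $d\ge2$, $L=\log(2\kappa d)+2(d-1)$ and $N=\lceil24\kappa e^{2L}\rceil$. Let $w_i=e^{-\theta_i}$, where the $\theta_i$ are independent and uniform on $[0,L]$. For each admissible $F$ there is a function $\gamma(w)\in[0,1]$ such that every run of Algorithm 1 satisfies*
$$F(y_N)\ge\gamma(w)F^*-4N^3\zeta^2,\tag{5}$$
*and*
$$\mathbb E\,\gamma(w)\ge\frac1{88\sqrt d}\Big(\frac{d-1}{eL}\Big)^{d-1}.$$

**Proof of Theorem 4.** Put $\tau=\sqrt{F^*/d}$ and $z=\max(x^*,\tau\mathbf 1)$. By (1), $\tau\le1$, so $z\in\mathcal P$. Also by (1),
$$F(z)\ge F^*/2,\qquad\|z\|^2\le3\kappa F^*,\qquad\tau\le z_i\le\tau\sqrt{2\kappa d}.$$
Let $u_i=z_i/w_i$ and $m=\min_iu_i$. Define $\gamma(w)=m/(44\|u\|)$.

In the variables $\tilde y_i=y_i/w_i$, the gain is concave and $1$-smooth on $\prod_i[0,1/w_i]$. Algorithm 1 becomes the iteration of Lemma 2, with gradient estimates $(w_ig_{k,i})_i$. Their errors still have norm at most $\zeta$.

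Let $k$ be the largest integer in $[0,N-1]$ with $8kV\le m^2$. Lemma 2(a) gives $\|\tilde y_k\|\le m$, so $\tilde y_k\le u$. The last term of Lemma 2(c) is then nonpositive, and
$$\tfrac12F^*\le2V+\|u\|\sqrt{8V/(k+1)}.$$
We bound the second term on the right in two cases.

- If $k<N-1$, then $8(k+1)V>m^2$, and the term is at most $8V\|u\|/m$.
- If $k=N-1$, we use $\|u\|^2\le3\kappa e^{2L}F^*$. The term is then at most $\sqrt{F^*V}\le F^*/4+V$.

In both cases $F^*/4\le11V\|u\|/m$, which is (5).

The variables $\log u_i$ are independent and uniform on the intervals $[\log z_i,\log z_i+L]$. These intervals share a subinterval $I$ of length
$$L-\tfrac12\log(2\kappa d)=L/2+d-1.$$
Consider the event that $\log u_1$ lies in the initial part of $I$ of length $L/2$, and every other $\log u_i$ lies in $[\log u_1,\log u_1+d-1]$. It has probability $\frac12((d-1)/L)^{d-1}$. On this event $m/\|u\|\ge e^{-(d-1)}/\sqrt d$, which gives the bound on $\mathbb E\gamma(w)$. ∎

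### 5.2 A Matching Bound from Cobb–Douglas Revenue

We now show that guessing all $d-1$ ratios cannot be avoided. The instance is a geometric mean subject to a hidden budget.

**Theorem 5.** *Let $d\ge2$. For every $T$ and every monotone algorithm, possibly randomized, there is an admissible $F$ such that*
$$\mathbb E\max_{t\le T}F(x_t)\le\Big(\frac{112\,d}{\log\kappa}\Big)^{d-1}F^*.$$
*Moreover, $F^*$ is bounded below by a positive number independent of $T$.*

**Proof of Theorem 5.** We may assume that $\log\kappa>112d$. Put $\Lambda=\frac1{14}\log\kappa$ and $B=e^\Lambda>e^{8d}$. Let $a_i=e^{\theta_i}$, where the $\theta_i$ are independent and uniform on $[\Lambda,2\Lambda]$.

On the cube $[1,B^3]^d$, let $G(x)=(\prod_ix_i)^{1/d}$. Use (4) with $h=1$, $M=B^{10}$, and
$$H=G-1,\qquad F_0=H-\frac{\|x-\mathbf 1\|^2}{2B^5},\qquad\ell(x)=\frac1d\sum_i\frac{x_i}{a_i}.$$
Then $F(\mathbf 1)=0$. The AM–GM inequality gives
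$$G(x)\le G(a)\,\ell(x).\tag{6}$$

**Claim 3** (admissibility). *For every $a$, the function $F$ is admissible and $F^*\ge G(a)/2\geq B/2$.*

We have $0\preceq-\nabla^2G\preceq\frac Gd\,\mathrm{diag}(x_i^{-2})\preceq B^3I$ and $M\|\nabla\ell\|^2\le B^8$. So $F$ is $B^{-5}$-strongly concave and $B^9$-smooth, and $B^{14}=\kappa$. Also, $F(a)\ge G(a)-1-\frac d{2B}\ge G(a)/2$.

Let $x$ be the maximizer over the cube. By (6) and $F(x)>0$,
$$B^2\ell(x)>\tfrac12B^{10}\big((\ell(x)-1)^+\big)^2.$$
This forces $\ell(x)<2$, and hence $x_i<2dB^2<B^3$ for all $i$.

Suppose that $x_i=1$ for some $i$, and put $\nu=M(\ell(x)-1)^+$. The condition $\partial_iF(x)\le0$ gives $\nu\ge a_iG(x)>G(x)$. In particular $\ell(x)>1$, so $x_j>a_j$ for some $j$. That coordinate is interior, and $\partial_jF(x)=0$ gives $\nu\le G(x)a_j/x_j<G(x)$. This contradiction proves Claim 3.

**Claim 4** (one path suits few budgets). *Fix $\Gamma$, and let $Q=\max\{G(z):z\in\Gamma,\ \ell(z)\le1\}/G(a)$. Then $\mathbb E_a Q\le d^2(d/\Lambda)^{d-1}$.*

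By (6), $Q\le1$. Fix $s\in(0,1]$, and use the coordinates $(\theta_1,\dots,\theta_{d-1},\sigma)$ with $\sigma=\sum_i\theta_i$. Their density is at most $\Lambda^{-d}$, and $\sigma$ ranges over an interval of length $d\Lambda$.

For fixed $\sigma$, let $z$ be the first point of $\Gamma$ with $G(z)\ge se^{\sigma/d}=sG(a)$. If there is none, then $Q<s$. The point $z$ does not depend on $\theta_1,\dots,\theta_{d-1}$.

Since $\Gamma$ is increasing, $Q\ge s$ implies $\ell(z)\le1$. In that case the numbers $\theta_i-\log(z_i/d)$ are nonnegative, and their sum is
$$\sigma-d\log G(z)+d\log d\le d\log(d/s).$$
This confines $(\theta_1,\dots,\theta_{d-1})$ to a simplex of volume $(d\log(d/s))^{d-1}/(d-1)!$. Hence
$$\Pr[Q\ge s]\le\frac{d\Lambda}{\Lambda^d}\cdot\frac{(d\log(d/s))^{d-1}}{(d-1)!}.$$
Integrating over $s$ and using $\int_0^1\log^{d-1}(d/s)\,ds\le d\,(d-1)!$ proves Claim 4.

Finally, $\partial_iH\le B^3/d$ and $\partial_i\ell\ge1/(dB^2)$. So Lemma 3 applies with $\mu=B^5$ and gives
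$$F(x_t)\le QG(a)-\tfrac12\le2QF^*\qquad\text{for all }t.$$
Average over the random bits, the noise and $a$. For some fixed $a$, we obtain $\mathbb E\max_tF(x_t)\le2d^2(14d/\log\kappa)^{d-1}F^*$. The theorem follows because $2d^2\le8^{d-1}$. ∎

## 6 The Noisy Case

It remains to supply Algorithm 1 with gradients. Each finite difference moves a price irreversibly, so we reserve a fraction $\lambda$ of every coordinate's range for these moves. The accuracy we need is of order $\sqrt{F^*}$, which is unknown. A pilot stage finds this scale.

Given a tolerance $\eta\in(0,1)$, set
$$\delta=(T\log T)^{-1/4},\qquad J=\lceil\log_2(1/\delta)\rceil,\qquad\lambda=(N+J+1)\delta,\qquad A=\sqrt{512N^3\kappa/\eta}.$$

> **Algorithm 2: RATCHET ASCENT (noisy bandit)**
>
> **Subroutine** PROBE$(y,r)$. Let $j$ be the number of earlier calls. Put $x^{(0)}=(1-\lambda)y+j\delta\mathbf 1$. For $i=1,\dots,d$, obtain $x^{(i)}$ from $x^{(i-1)}$ by adding $\delta$ to coordinate $i$. Post $x^{(0)},\dots,x^{(d)}$ in order, each $\lceil4d\log T/(\beta\delta r)^2\rceil$ times. Let $Y_i$ be the average normalized observation at $x^{(i)}$. Return $((Y_i-Y_{i-1})/\delta)_{i=1}^d$.
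>
> 1. For $r=1,\frac12,\frac14,\dots$, compute $g=$ PROBE$(0,r)$. Stop at the first $r$ with $r\le\max\{\|g\|/A,\ d\lambda\}$.
> 2. With this $r$, run Algorithm 1 using $g_k=$ PROBE$(y_k,r)$.
> 3. Post $\hat x=(1-\lambda)y_N+\lambda\mathbf 1$ in all remaining periods.
>
> The algorithm halts whenever $T$ periods have elapsed.

**Theorem 6.** *Choose $w$ and $N$ as in Theorem 2 or Theorem 4, so that (5) holds, and let $\rho_0$ be the resulting lower bound on $\mathbb E\gamma(w)$. (In Theorem 2, $\gamma=\rho_0=\kappa^{-1/3}/36$.) For all $T\ge3$ large enough that $d\lambda\le1$, Algorithm 2 is monotone and has $(\rho_0-\eta)$-regret at most $K\sqrt T\log^{3/2}T$. The constant $K$ depends only on $d,\alpha,\beta$ and $\eta$.*

**Proof of Theorem 6.** We let $K$ change from line to line. Step 1 makes at most $J+1$ calls, because $2^{-J}\le d\lambda$. There are thus at most $\lambda/\delta$ calls in total, and their arguments $y$ are nondecreasing. All posted points therefore lie in $\mathcal P$ and form a nondecreasing sequence.

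If $\|x-y\|_\infty\le\lambda$, then smoothness and (1) give
$$F(y)-F(x)\le\sqrt{2\kappa(F^*-F(y))}\,\sqrt d\,\lambda+\tfrac12d\lambda^2.$$
By AM–GM,
$$F^*-F(x)\le(1+\tfrac\eta2)(F^*-F(y))+K\lambda^2.\tag{7}$$

**Claim 5** (gradient accuracy). *Given $w$, with probability at least $1-2/T$, every completed call PROBE$(y,r)$ returns a vector within $r+d\lambda$ of $\nabla F(y)$.*

Condition on the history before an average is taken. By Hoeffding's inequality, its error exceeds $\delta r/(2\sqrt d)$ with probability at most $2T^{-2}$. At most $T$ averages are completed. Outside an event of probability $2/T$, noise therefore contributes at most $r$ to the error of each call.

Without noise, the $i$th difference quotient equals $\partial_iF$ at a point within distance $\sqrt d\lambda$ of $y$. The bias thus has norm at most $d\lambda$. This proves Claim 5. We assume its event in the next two claims.

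**Claim 6** (cost of probing). *The sum of $F^*-F(x_t)$ over Steps 1 and 2 is at most $K\delta^{-2}\log T$.*

Let $D=\|\nabla F(0)\|$, and let $r$ be the smallest accuracy with which a call is begun. If $r=1$, then $d\lambda\le r$ and $D\le\sqrt d\,r$. Otherwise the stopping test failed at accuracy $2r$. This gives $d\lambda<2r$ and $D\le2Ar+4r$. In both cases, (1) yields $F^*\le Kr^2$.

Step 2 has gradient error at most $\zeta=r+d\lambda\le3r$. By (2), every probed point $y$ satisfies $F(y)\ge-N\zeta^2$. By (7), each period of Steps 1 and 2 therefore costs at most $Kr^2$. The sample sizes in Step 1 grow geometrically, so there are at most $K\log T/(\delta r)^2$ such periods. This proves Claim 6.

**Claim 7** (the final price). *If Step 3 is reached, then $F(\hat x)\ge(\gamma(w)-\eta)F^*-K\lambda^2$.*

If $r\le d\lambda$, then $\zeta\le2d\lambda$. Otherwise the stopping test gives $Ar\le D+2r$. Since $A\ge4$, we then have $\zeta\le2r\le4D/A$. Using $D^2\le2\kappa F^*$, we obtain in both cases
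$$4N^3\zeta^2\le\tfrac\eta4F^*+K\lambda^2.$$
By (5) and (7),
$$F^*-F(\hat x)\le(1+\tfrac\eta2)\big(1-\gamma(w)+\tfrac\eta4\big)F^*+K\lambda^2\le(1-\gamma(w)+\eta)F^*+K\lambda^2.$$
This proves Claim 7.

By (1), $F^*-F\le d/2$ on $\mathcal P$, so the failure event of Claim 5 adds at most $d$ to the expected regret. Taking expectations over $w$, the $(\rho_0-\eta)$-regret is at most
$$K(\delta^{-2}\log T+T\lambda^2)+d\le K\sqrt T\log^{3/2}T.\qquad∎$$

**Proof of Theorem 1.** Algorithm 2 is deterministic when $w=\mathbf 1$. Theorems 2 and 6, with $\eta\to0$, give the lower bounds in parts 1 and 2.

Suppose $d\le24\log\kappa$. Then $L\le\log\kappa+4d\le97\log\kappa$. Also, $d-1\ge d/2$ and $88\sqrt d\le125^{d-1}$. Theorems 4 and 6 now give the lower bound in part 3.

For a deterministic algorithm without noise, the event in Theorem 3 has probability $0$ or $1$, so it must occur. For a randomized algorithm, Theorem 3 bounds the expected ratio by $500\kappa^{-1/3}+e^{-d/72}$. This is at most $501\kappa^{-1/3}$ when $d\ge24\log\kappa$. Theorem 5 gives the corresponding bound for part 3.

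In each construction $F^*$ is bounded below independently of $T$. Any larger $\rho$ therefore incurs linear $\rho$-regret, which proves the three upper bounds. ∎

## 7 Conclusion and Open Questions

We determined, up to constant factors, the fraction of the optimal gain that monotone price experimentation can secure in three settings: deterministic algorithms in every dimension, randomized algorithms in each fixed dimension, and randomized algorithms with $d\ge24\log\kappa$.

For growing $d$ below this value, our bounds differ by a factor $e^{O(d)}$. When $d$ is a small constant multiple of $\log\kappa$, they show that the ratio is $\kappa^{-\Theta(1)}$ but do not identify the exponent. Our constants are also far from sharp, and the exact ratio for moderate $\kappa$ is open even for two products. Finally, our hard instances hide a budget until it is reached. It would be useful to know how the ratios change under a bound on third derivatives, which would limit how abruptly such a budget can appear.

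## A Co-coercivity on a box

**Proof of Lemma 1.** Suppose first that $F$ is twice continuously differentiable. Then $\Delta=Wp$, where $W=-\int_0^1\nabla^2F(x+tp)\,dt$ is symmetric with eigenvalues in $[0,1]$. Hence $(I-W)^2+W^2\preceq I$, which gives the inequality.

In general, take $x$ and $y$ in the interior, and convolve $F$ with a smooth probability density of small support. The result is concave and $1$-smooth near the segment $[x,y]$. Its gradient converges to $\nabla F$ as the support shrinks, so the inequality passes to the limit. Boundary points follow by continuity of $\nabla F$. ∎
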